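# The Anchor Principle for Convex Lipschitz Pairwise Learning: Sample and Gradient Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of $n$ examples contains about $n^2$ pairs. We ask what these pairs are worth and how many of them a learner must process. We allow any compact convex parameter set in $\mathbb R^d$, a finite example space of any size, and convex losses that are Lipschitz in seminorms depending on the two inputs. Fixing one input, the *anchor*, leaves a pointwise problem.

We show that the minimax expected excess risk equals, up to universal constants, the Rademacher complexity of linear losses at the hardest anchor. Our main theorem concerns gradient complexity. If every anchor admits an online learner with average regret $\varepsilon$ after $n$ rounds, then $2n$ labeled examples and $n^2$ subgradients give expected excess risk $O(\varepsilon)$, and the exponent $2$ is optimal. This learner is obtained by a minimax argument. It either uses $n(n-1)$ additional unlabeled inputs or outputs a model that depends on the test inputs.

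When each anchor has its own Hilbertian geometry, an explicit SGD method attains the worst-case optimal rate $n^{-1/2}+T^{-1/4}$ with $n$ examples and $T$ subgradients, up to logarithms in $n$, $T$ and $d$. In this class, uniform stability and excess risk cannot in general both be $o(n^{-1/3})$.

## 1 Introduction

In ranking, AUC maximization and similarity learning, the loss of a model is evaluated on two examples at once. The empirical risk is then an average of $n(n-1)$ dependent terms. Lei, Liu and Ying [16] analyzed stochastic gradient descent (SGD) on this objective. For convex Lipschitz losses in Euclidean space, they obtained excess risk $\widetilde O(n^{-1/2})$ with $O(n)$ gradient computations.

The same rate follows from one pass over $n/2$ disjoint pairs, so the Euclidean worst case does not reveal what the other pairs contribute. Outside that case they can matter a great deal. Consider similarities $x^\top wx'$ between unit vectors in $\mathbb R^p$, with $\|w\|_{\rm op}\le1$. The Euclidean bound is $\sqrt{p/n}$. Yet once $x'$ is fixed, the model is a linear function of norm at most one, which is easy to learn in any dimension.

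We call the fixed input an *anchor*. Different anchors may be easy for different reasons, and there need not be one regularizer that suits them all. We show that the anchored problems nevertheless control the pairwise problem. Our contributions are as follows.

1. We determine the minimax expected excess risk of convex Lipschitz pairwise learning in every geometry. It lies between $\mathfrak R_n/16$ and $4\mathfrak R_n$, where $\mathfrak R_n$ is the Rademacher complexity of linear losses at the hardest anchor.

2. We prove a quadratic law for gradient complexity. If $\mathfrak V_n$ is the optimal average regret at the hardest anchor, then $2n$ labeled examples and $n^2$ subgradients give excess risk $O(\mathfrak V_n)$. The learner uses unlabeled inputs or outputs an input-dependent model. No smaller exponent is possible. The proof arranges the pairs on a grid and uses a two-parameter martingale, and it does not require uniform convergence of the losses.

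3. For Hilbertian anchors, we give an explicit localized SGD with a high-probability guarantee. It outputs a single model, needs no unlabeled data, and is worst-case optimal in both examples and gradients up to logarithmic factors, including one in the dimension.

4. We show that guarantees based on uniform stability stop at order $n^{-1/3}$ for Hilbertian anchors, although the minimax rate is $n^{-1/2}$.

Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4 and 5 treat general and Hilbertian geometries, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

We begin with pairwise learning. Uniform convergence analyses commonly represent the empirical risk as an average over collections of disjoint pairs [5, 7]. Hoeffding's decomposition gives faster rates under variance conditions [7]. Stability analyses remove the dependence on dimension when the losses share one strongly convex regularizer or one Euclidean geometry [15, 16, 21, 25]. Online-to-batch conversions were developed in [14, 24].

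We next turn to pointwise convex learning. In high dimension, uniform convergence and empirical risk minimization (ERM) can both fail [10, 20]. Carmon, Livni and Yehudayoff [6] bound the sample complexity of ERM in any norm by $\widetilde O(d/\varepsilon)$ plus a term given by the Rademacher complexity of linear losses. Regret is related to martingale inequalities through minimax duality [1, 19, 22]. We use this duality, along with the device of playing the posterior mean of the comparator, which appears in [4].

Averaging over subsamples is a form of bagging [2, 3]. Our use of it is inspired by Montasser's leave-one-out analysis of bagging for robust classification [18]. Iterative localization is due to Feldman, Koren and Talwar [11] and was applied to pairs in [16].

The closest ideas are earlier uses of a fixed argument. Kar et al. [14] use Rademacher averages of a loss class with one example held fixed. Livni and Mansour [17] prove uniform convergence for Boolean pair functions whose slices have bounded VC dimension. Coregliano and Malliaris [8] characterize high-arity PAC learnability by a related dimension. In nonparametric dyadic regression, rates depend on the dimension of one input [12].

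Our setting differs in two respects. First, these works control the complexity of a class of predictors or losses. For general convex losses, even a single slice of the loss class can fail to converge uniformly, so we work only with the linear problem at each anchor. Second, we bound the gradient complexity of the pairwise problem assuming only that each anchor separately has an online learner.

## 3 Problem Formulation

### 3.1 Pairwise Learning in a General Geometry

Let $\rho$ be an unknown distribution on $\mathcal Z=\mathcal X\times\mathcal Y$. We take $\mathcal X$ and $\mathcal Y$ to be finite; none of our bounds depends on their sizes. For a loss $f$ and an i.i.d. sample $S=(z_1,\dots,z_n)$, put

$$F(w)=\mathbb E_{z,z'\sim\rho}f(w;z,z'),\qquad F_S(w)=\frac1{n(n-1)}\sum_{i\ne j}f(w;z_i,z_j).$$

**Definition 1 (Geometry).** A geometry consists of a nonempty compact convex set $\mathcal W\subset\mathbb R^d$ and seminorms $\|\cdot\|_{x,x'}=\|\cdot\|_{x',x}$ indexed by $x,x'\in\mathcal X$. A loss is *admissible* if $f(\cdot;(x,y),(x',y'))$ is always convex on $\mathbb R^d$ and $1$-Lipschitz with respect to $\|\cdot\|_{x,x'}$.

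The subgradients of an admissible loss lie in the compact, convex, symmetric set

$$K_{x,x'}=\{g:\langle g,v\rangle\le\|v\|_{x,x'}\text{ for all }v\}.$$

Let $w^*$ minimize $F$ over $\mathcal W$. The excess risk of $w$ is $F(w)-F(w^*)$.

A *first-order learner* knows the geometry and sees the inputs. It accesses the labels and the loss only by requesting subgradients $\nabla f(w;z,z')$ on pairs of its examples. Here $\nabla f$ is an arbitrary fixed selection of subgradients. Gradient complexity counts these requests and no other computation.

### 3.2 Anchors and Their Complexities

The seminorm of the anchor $x$ is $\|v\|_x=\max_{x'}\|v\|_{x,x'}$. Its dual ball is $K_x=\operatorname{conv}\bigcup_{x'}K_{x,x'}$.

**Definition 2 (Anchor Complexities).** With independent uniform signs $\epsilon_t$, define

$$\mathfrak R_n=\max_x\max_{g_1,\dots,g_n\in K_x}\mathbb E_\epsilon\max_{w\in\mathcal W}\frac1n\sum_{t=1}^n\epsilon_t\langle g_t,w\rangle,$$

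$$\mathfrak V_n=\max_x\ \inf_{a}\ \sup_{g_1,\dots,g_n\in K_x}\ \max_{u\in\mathcal W}\frac1n\sum_{t=1}^n\langle g_t,a_t(g_1,\dots,g_{t-1})-u\rangle.$$

The infimum is over online strategies $a=(a_t)$ with values in $\mathcal W$. The strategy may depend on $x$.

Feeding randomly signed vectors to a strategy shows that $\mathfrak R_n\le\mathfrak V_n$. Writing an average as the mean of its leave-one-out averages shows that $\mathfrak R_{n+1}\le\mathfrak R_n$.

For a positive semidefinite matrix $H$, write $\|v\|_H=(v^\top Hv)^{1/2}$.

**Definition 3 (Hilbertian Anchors).** A geometry is *$R$-Hilbertian* if there are matrices $H_x\succeq0$ such that $\|v\|_x\le\|v\|_{H_x}$ for all $v$, and $\|w\|_{H_x}\le R$ for all $w\in\mathcal W$.

In this case, online gradient descent in the metric $H_x$ gives $\mathfrak R_n\le\mathfrak V_n\le R/\sqrt n$.

**Example 1 (Euclidean Losses).** If $\|v\|_{x,x'}=G\|v\|_2$ and $\mathcal W$ is the centered ball of radius $r$, the geometry is $Gr$-Hilbertian with all $H_x$ equal. This is the convex Lipschitz setting of [16] with a known bound on the comparator.

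**Example 2 (Bilinear Models).** Let the inputs be unit vectors in $\mathbb R^p$. Let $\mathcal W$ consist of the bilinear maps $w:\mathbb R^p\times\mathbb R^p\to\mathbb R^q$ for which $w(x,\cdot)$ and $w(\cdot,x)$ have Frobenius norm at most one for every unit vector $x$. Put

$$\|v\|_{x,x'}=\max\{\|v(x,x')\|_2,\|v(x',x)\|_2\},\qquad \|v\|_{H_x}^2=\|v(x,\cdot)\|_F^2+\|v(\cdot,x)\|_F^2.$$

This geometry is $\sqrt2$-Hilbertian, and every convex $1$-Lipschitz function of $w(x,x')$ is admissible. For $q=1$, $\mathcal W$ is the operator-norm ball, whose Euclidean radius is $\sqrt p$. For $p=1$, the example contains pointwise convex Lipschitz learning in $\mathbb R^q$, so uniform convergence fails when $q$ is large.

## 4 Pairwise Learning in General Geometries

### 4.1 Sample Complexity

Let $A$ map datasets to $\mathcal W$. Suppose that $F_S(A(S))\le\min_{\mathcal W}F_S+\alpha$ whenever $S$ has at least two examples. A randomized optimizer with expected error at most $\alpha$ qualifies after we replace it by its mean output. Writing $S_I=(z_i)_{i\in I}$, define

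$$\bar A(S)=2^{-n}\sum_{I\subset[n]}A(S_I).\tag{4.1}$$

The following theorem is proved in Appendix A.

**Theorem 1 (Sample Complexity).** *Fix any geometry and any $n\ge1$.*

*(a) For every admissible loss and every $\rho$,*
$$\mathbb E F(\bar A(S))-F(w^*)\le\alpha+4\mathfrak R_n.$$

*(b) There are a label set and an admissible linear loss such that every learner with $n$ examples and output in $\mathcal W$ has expected excess risk at least $\mathfrak R_n/16$ for some $\rho$. This holds even if the learner sees the labels and knows both the loss and the input marginal.*

**Remark 1.** In Example 2, Theorem 1 gives $O(n^{-1/2})$ for all $p$ and $q$. The reduction to disjoint pairs cannot show this, even for $q=1$. If the inputs are uniform basis vectors and $p\gg n^2$, disjoint pairs occupy distinct rows and columns with high probability. Their Rademacher complexity over the operator-norm ball is then $1$.

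### 4.2 Gradient Complexity

The estimator (4.1) involves exponentially many optimization problems. We now show that one subgradient per pair suffices for the rate $\mathfrak V_n$.

Place examples $z_1,\dots,z_n$ on the rows of a grid and $z'_1,\dots,z'_n$ on its columns. Give row $i$ a list $U_i$ of $n-1$ independent unlabeled inputs. Let $h_{ij}$ record the inputs and lists of rows $1,\dots,i$, the inputs of columns $1,\dots,j$, and the subgradients obtained in that rectangle.

> **Algorithm 1: Grid Learner**
>
> **Input:** the grid and a rule $\pi=(\pi_{ij})$ with values in $\mathcal W$.
>
> For $i=1,\dots,n$ and $j=1,\dots,n$:
> 1. Set $w_{ij}=\pi_{ij}(h_{i-1,j-1},U_i)$.
> 2. Request $\nabla f(w_{ij};z_i,z'_j)$ and store a finite-precision version $g_{ij}$.
>
> **Output:** $\hat w=n^{-2}\sum_{i,j}w_{ij}$.

Each example is used $n$ times. However, $w_{ij}$ depends on labeled examples only in strictly earlier rows and columns. It is therefore independent of the pair on which it is evaluated. The difficulty is to find a rule with small regret under this restriction.

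We also consider an *input-dependent* version. It omits the lists $U_i$, sets $w_{ij}=\pi_{ij}(h_{i-1,j-1},x_i,x'_j)$, and outputs the function

$$\hat w(x,x')=n^{-2}\sum_{i,j}\pi_{ij}(h_{i-1,j-1},x,x').$$

Its risk is $F(\hat w):=\mathbb E_{z,z'}f(\hat w(x,x');z,z')$. It requests no subgradients at test time. The next two theorems are proved in Appendix B.

**Theorem 2 (Quadratic Law).** *Fix any geometry, $n\ge1$ and $\tau>0$. There are deterministic first-order learners, each using $2n$ labeled examples and $n^2$ subgradients, with the following guarantees for every admissible loss and every $\rho$.*

*(a) With $n(n-1)$ additional unlabeled inputs, Algorithm 1 outputs $\hat w\in\mathcal W$ with*
$$\mathbb EF(\hat w)-F(w^*)\le4\mathfrak V_n+4\mathfrak R_n+\tau\le8\mathfrak V_n+\tau.$$

*(b) With no unlabeled inputs, the input-dependent version satisfies*
$$\mathbb EF(\hat w)-F(w^*)\le4\mathfrak V_n+\tau.$$

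**Theorem 3 (The Square Is Necessary).** *For every integer $T\ge1$, there is a $1$-Hilbertian geometry with $d\le4T$ in which every randomized first-order learner using $T$ subgradients has expected excess risk at least $T^{-1/4}/4$ for some admissible loss and distribution. This holds even if the learner knows $\rho$, has unlimited examples, and outputs an input-dependent model.*

**Remark 2.** A guarantee of $C\mathfrak V_n$ in all geometries therefore requires $T\ge n^2/(4C)^4$. Whenever $\mathfrak V_n=O(\mathfrak R_n)$, Theorem 1(b) shows that Theorem 2(a) also has the optimal rate for its number of labeled examples. Thus the linear gradient complexity of the Euclidean case does not extend to all geometries, even when the statistical rate remains $n^{-1/2}$.

**Remark 3.** By minimax duality, it suffices to find a good rule when the comparator is random. Its posterior mean given $h_{ij}$ is a martingale in each index. We split the step from $(i-1,j-1)$ to $(i,j)$ into a horizontal step and a vertical step. Along a row or a column one anchor stays fixed, so the regret at that anchor bounds the total movement. The unlabeled inputs stand in for the row anchor, which the rule in part (a) cannot see. This argument proves that a rule exists; we do not claim that it can be computed efficiently.

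## 5 Pairwise Learning with Hilbertian Anchors

### 5.1 Nonsmooth Problems

For Hilbertian anchors we give an explicit method. Rescale the loss and the seminorms so that $R=1$. Let $\kappa$ be a positive integer with $H_x\preceq\kappa H_{x'}$ for all $x,x'$, and put $\kappa=\infty$ if there is none.

> **Algorithm 2: Localized SGD in the Anchor Metric**
>
> **Input:** $m\ge2$ and $w_0\in\mathcal W$. Set $k=\lceil\log_2m\rceil$, $D=\min\{\kappa,m\}$, $T_0=mD$ and $\eta=2/(D\sqrt m)$.
>
> Draw $m$ examples, and let $H$ be the average of their matrices $H_x$.
>
> For $s=1,\dots,k$:
> 1. Draw fresh examples $z_1,\dots,z_m,z'_1,\dots,z'_m$.
> 2. Set $Q=\frac1m\sum_iH_{x_i}$, $\lambda_s=2^s/\sqrt m$, $r_s(v)=\lambda_s\|v-w_{s-1}\|_H^2$ and $v_1=w_{s-1}$.
> 3. For $t=1,\dots,T_0$, draw $(i,j)$ uniformly from $[m]^2$, set $g_t=\nabla f(v_t;z_i,z'_j)$, and choose
> $$v_{t+1}\in\arg\min_{v\in\mathcal W}\Big\{\langle g_t,v\rangle+r_s(v)+\tfrac1{2\eta}\|v-v_t\|_Q^2\Big\}.$$
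> 4. Set $w_s=T_0^{-1}\sum_{t\le T_0}v_t$.
>
> **Output:** $w_k$.

The following theorem is proved in Appendix C.

**Theorem 4 (SGD).** *In a $1$-Hilbertian geometry, Algorithm 2 uses $(2k+1)m$ examples and $km\min\{\kappa,m\}$ subgradients. For every admissible loss, every $\rho$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$F(w_k)-F(w^*)=O\left(\frac{k\sqrt{\log(3k/\delta)}+\sqrt{\log(1+d)}}{\sqrt m}\right).$$

**Remark 4.** Given budgets of $n$ examples and $T$ subgradients, the largest feasible $m$ gives $\widetilde O(n^{-1/2}+T^{-1/4})$, with logarithms in $n$, $T$ and $d$. Both terms are necessary in the worst case, by Theorem 1(b) with $d=1$ and by Theorem 3. When $\kappa=1$, the gradient count is linear in the sample size, as in [16, Theorem 8].

### 5.2 Smooth Problems

The $O(1/n)$ interpolation rate of [16, Corollary 5] also needs only one metric per anchor. The following consequence of the proof of Theorem 1 requires no Lipschitz assumption.

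**Corollary 5 (Interpolation).** *Suppose $\|w\|_{H_x}\le R$ for all $w\in\mathcal W$ and all $x$. Let the losses be nonnegative, convex and differentiable on $\mathbb R^d$, with*

$$f(w+v;z,z')\le f(w;z,z')+\langle\nabla f(w;z,z'),v\rangle+\tfrac L2\min\{\|v\|_{H_x}^2,\|v\|_{H_{x'}}^2\}.$$

*Then*

$$\mathbb EF(\bar A(S))-F(w^*)\le\alpha+\sqrt{\frac{32LR^2(F(w^*)+\alpha)}n}+\frac{32LR^2}n.$$

### 5.3 The Limit of Uniform Stability

Call an algorithm with output in $\mathcal W$ *$\gamma$-uniformly stable* if replacing one training example changes its loss on any test pair by at most $\gamma$. For randomized algorithms, the loss is first averaged over the internal randomness. The following theorem is proved in Appendix D.

**Theorem 6 (Stability Barrier).**

*(a) For every $n$, Example 2 with $q=1$ and $p=\lceil n^{2/3}\rceil$ contains a problem with linear losses on which every $\frac12n^{-1/3}$-uniformly stable algorithm has expected excess risk at least $\frac17n^{-1/3}$ for some $\rho$.*

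*(b) For every admissible loss in an $R$-Hilbertian geometry, some algorithm has both uniform stability and expected excess risk $O(Rn^{-1/3})$.*

**Remark 5.** The uniform-stability bounds in [15] and [16, Theorem 2] contain an additive term of order at least $\gamma$. Whatever algorithm they are applied to, such bounds cannot certify a worst-case rate better than $n^{-1/3}$ on the problem in part (a). Theorem 1 gives $O(n^{-1/2})$ on the same problem.

## 6 Conclusion

The anchored linear problems determine the sample complexity of convex Lipschitz pairwise learning. Their online complexity also bounds its gradient complexity, with a quadratic loss that is unavoidable in general.

Two questions remain open. The first is whether the unlabeled inputs in Theorem 2(a) can be removed in every geometry. The second is whether a grid rule can be computed efficiently from the online strategies of the anchors.

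## References

[1] J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.

[2] L. Breiman. Bagging predictors. *Machine Learning*, 1996.

[3] P. Bühlmann and B. Yu. Analyzing bagging. *Annals of Statistics*, 2002.

[4] S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

[5] Q. Cao, Z.-C. Guo and Y. Ying. Generalization bounds for metric and similarity learning. *Machine Learning*, 2016.

[6] D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

[7] S. Clémençon, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 2008.

[8] L. Coregliano and M. Malliaris. High-arity PAC learning via exchangeability. arXiv preprint, 2024.

[9] J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari. Composite objective mirror descent. *COLT*, 2010.

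[10] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

[11] V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. *STOC*, 2020.

[12] B. Graham, F. Niu and J. Powell. Minimax risk and uniform convergence rates for nonparametric dyadic regression. NBER working paper, 2021.

[13] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

[14] P. Kar, B. Sriperumbudur, P. Jain and H. Karnick. On the generalization ability of online learning algorithms for pairwise loss functions. *ICML*, 2013.

[15] Y. Lei, A. Ledent and M. Kloft. Sharper generalization bounds for pairwise learning. *NeurIPS*, 2020.

[16] Y. Lei, M. Liu and Y. Ying. Generalization guarantee of SGD for pairwise learning. *NeurIPS*, 2021.

[17] R. Livni and Y. Mansour. Graph-based discriminators: Sample complexity and expressiveness. *NeurIPS*, 2019.

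[18] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

[19] A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.

[20] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

[21] W. Shen, Z. Yang, Y. Ying and X. Yuan. Stability and optimization error of stochastic gradient descent for pairwise learning. arXiv:1904.11316, 2019.

[22] N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.

[23] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[24] Y. Wang, R. Khardon, D. Pechyony and R. Jones. Generalization bounds for online learning algorithms with pairwise loss functions. *COLT*, 2012.

[25] Z. Yang, Y. Lei, P. Wang, T. Yang and Y. Ying. Simple stochastic and online gradient descent algorithms for pairwise learning. *NeurIPS*, 2021.

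# Appendix

Throughout, $\mathbb E_I$ averages over a uniformly random subset $I$ of the relevant index set. We put $\epsilon_a=1$ if $a\in I$ and $\epsilon_a=-1$ otherwise.

## A Proofs on Sample Complexity

*Proof of Theorem 1(a).* Draw $N=n+2$ examples, and put $u=A(S_I)$ for $I\subset[N]$. For $i\ne j$, define

$$f_{ij}=f(\cdot;z_i,z_j),\qquad w^-_{ij}=\mathbb E_I[u\mid i,j\notin I],\qquad w^+_{ij}=\mathbb E_I[u\mid i,j\in I],$$

and let $g_{ij}=\nabla f_{ij}(w^-_{ij})$. These vectors do not depend on $I$.

The two conditioning events have probability $1/4$ and indicators $(1\mp\epsilon_i)(1\mp\epsilon_j)/4$. The products $\epsilon_i\epsilon_j$ cancel in the difference, leaving

$$w^-_{ij}-w^+_{ij}=-2\,\mathbb E_I[(\epsilon_i+\epsilon_j)u].$$

The subgradient inequality and Jensen's inequality give

$$f_{ij}(w^-_{ij})\le\mathbb E_I[f_{ij}(u)\mid i,j\in I]-2\,\mathbb E_I[(\epsilon_i+\epsilon_j)\langle g_{ij},u\rangle].$$

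Summed over $i\ne j$, the first terms on the right equal

$$4\,\mathbb E_I\sum_{i\ne j\in I}f_{ij}(u)\le4\,\mathbb E_I\sum_{i\ne j\in I}(f_{ij}(w^*)+\alpha)=\sum_{i\ne j}(f_{ij}(w^*)+\alpha).$$

Therefore

$$\begin{aligned}\sum_{i\ne j}f_{ij}(w^-_{ij})\le{}&\sum_{i\ne j}(f_{ij}(w^*)+\alpha)+2\sum_j\mathbb E_I\max_{w\in\mathcal W}\sum_{i\ne j}\epsilon_i\langle-g_{ij},w\rangle\\&+2\sum_i\mathbb E_I\max_{w\in\mathcal W}\sum_{j\ne i}\epsilon_j\langle-g_{ij},w\rangle.\end{aligned}\tag{A.1}$$

Since $-g_{ij}\in K_{x_i}\cap K_{x_j}$, each expected maximum is at most $(N-1)\mathfrak R_{N-1}\le(N-1)\mathfrak R_n$.

The point $w^-_{ij}$ is the output of $\bar A$ on the $n$ examples other than $z_i,z_j$. Hence $\mathbb Ef_{ij}(w^-_{ij})$ is the expected risk of $\bar A$ with $n$ examples. Divide (A.1) by $N(N-1)$ and take expectations. ∎

*Proof of Theorem 1(b).* Choose an anchor $x_0$ and vectors $g_1,\dots,g_n$ attaining $\mathfrak R_n$. The Rademacher average is convex in each vector, so we may assume $g_l\in K_{x_0,x_l}$ for some inputs $x_l$.

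Take $\mathcal Y=\{0\}\cup([n]\times[8]\times\{\pm1\})$. Let the loss be $-s\langle g_l,w\rangle$ when one example is $(x_0,0)$ and the other is $(x_l,(l,c,s))$. Let it be zero otherwise. This loss is admissible.

For $\sigma\in\{\pm1\}^{n\times8}$, let $\rho_\sigma$ give mass $1/2$ to $(x_0,0)$ and mass $1/(16n)$ to each $(x_l,(l,c,\sigma_{lc}))$. The input marginal does not depend on $\sigma$, and

$$F(w)=-\frac1{16n}\sum_{l,c}\sigma_{lc}\langle g_l,w\rangle.$$

Draw $\sigma$ uniformly. Each sum $\sum_c\sigma_{lc}$ is distributed as a uniform sign times an independent magnitude of mean $35/16\ge2$. Jensen's inequality over these magnitudes gives $-\mathbb EF(w^*)\ge2\mathfrak R_n/16$.

The sample reveals the signs at no more than $n$ positions, and these positions are independent of $\sigma$. The other signs are independent of the output $\hat w$ and contribute zero in expectation. The revealed signs contribute at most $n\mathfrak R_n$ to the expected sum, after padding with zero vectors. Thus $-\mathbb EF(\hat w)\le\mathfrak R_n/16$. The excess risk is at least $\mathfrak R_n/16$ on average over $\sigma$, and hence for some $\sigma$. ∎

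*Proof of Corollary 5.* Inequality (A.1) did not use Lipschitz continuity. Apply the smoothness assumption to $tv$, use $f\ge0$, and minimize over $t\in\mathbb R$. This gives

$$|\langle g_{ij},v\rangle|\le\sqrt{2Lf_{ij}(w^-_{ij})}\,\min\{\|v\|_{H_{x_i}},\|v\|_{H_{x_j}}\}.$$

Hence $g_{ij}=H_{x_j}^{1/2}b_{ij}$ for a vector with $\|b_{ij}\|_2^2\le2Lf_{ij}(w^-_{ij})$. The $j$-th expected maximum in (A.1) is then at most $R\big(2L\sum_{i\ne j}f_{ij}(w^-_{ij})\big)^{1/2}$. The same argument applies with the indices exchanged.

Put $\Lambda=\mathbb EF(\bar A(S))$, $a=F(w^*)+\alpha$ and $b=(32LR^2/n)^{1/2}$. By concavity of the square root, (A.1) yields $\Lambda\le a+b\sqrt\Lambda$. This implies $\Lambda\le a+b\sqrt a+b^2$. ∎

## B Proofs on Gradient Complexity

### B.1 Two Lemmas

The first lemma is a form of the duality between regret and martingale variation [1, 22].

**Lemma B.1.** *Let $\mathcal G_1\subset\mathcal G'_1\subset\mathcal G_2\subset\dots\subset\mathcal G'_n$ be $\sigma$-fields on a finite probability space. Let $u$ be a random point of $\mathcal W$, and let $x$ be a $\mathcal G_1$-measurable input. Then*

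$$\frac1n\sum_{t=1}^n\mathbb E\big\|\mathbb E[u\mid\mathcal G_t]-\mathbb E[u\mid\mathcal G'_t]\big\|_x\le2\mathfrak V_n.$$

*Proof.* By conditioning, we may assume that $x$ is fixed. Let $\Delta_t$ be the difference inside the seminorm. Choose a $\mathcal G'_t$-measurable $b_t\in K_x$ with $\langle b_t,\Delta_t\rangle=\|\Delta_t\|_x$, and put

$$g_t=\tfrac12\big(b_t-\mathbb E[b_t\mid\mathcal G_t]\big).$$

Then $g_t\in K_x$ by convexity and symmetry. Feed these vectors to any online strategy. Its play $a_t$ is $\mathcal G_t$-measurable. Both $g_t$ and $\Delta_t$ have conditional mean zero given $\mathcal G_t$, so

$$\mathbb E\langle g_t,a_t-u\rangle=-\mathbb E\big\langle g_t,\mathbb E[u\mid\mathcal G'_t]\big\rangle=\mathbb E\langle g_t,\Delta_t\rangle=\tfrac12\mathbb E\|\Delta_t\|_x.$$

The sum of the left sides is at most the worst-case regret of the strategy. Take the infimum over strategies. ∎

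The second lemma transfers a bound at inputs inside a subsample to inputs outside it.

**Lemma B.2.** *Fix inputs $x_1,\dots,x_n,x'$ and vectors $\Delta^I\in\mathcal W-\mathcal W$ for $I\subset[n]$. Then*

$$\frac1n\sum_a\big\|\mathbb E_I[\Delta^I\mid a\notin I]\big\|_{x_a,x'}\le\frac1n\sum_a\mathbb E_I\big[\|\Delta^I\|_{x_a}\mid a\in I\big]+4\mathfrak R_n.$$

*Proof.* Choose $b_a\in K_{x_a,x'}$ attaining the $a$-th seminorm on the left. That seminorm equals

$$\mathbb E_I[\langle b_a,\Delta^I\rangle\mid a\in I]-2\,\mathbb E_I[\epsilon_a\langle b_a,\Delta^I\rangle].$$

Since $b_a\in K_{x_a}$, we have $\langle b_a,\Delta^I\rangle\le\|\Delta^I\|_{x_a}$. All the $b_a$ also lie in $K_{x'}$, and $\Delta^I$ is a difference of two points of $\mathcal W$. The average of the second terms is therefore at most $2\cdot2\mathfrak R_n$. ∎

### B.2 Existence of a Grid Rule

Fix finite sets $\Gamma_{x,x'}\subset K_{x,x'}$, and rounding maps $g\mapsto\tilde g$ from $K_{x,x'}$ to $\Gamma_{x,x'}$, such that

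$$|\langle g-\tilde g,w-u\rangle|\le\tau\qquad\text{for all }w,u\in\mathcal W.\tag{B.1}$$

These exist by compactness. Algorithm 1 stores the rounded subgradients, so there are finitely many possible histories. The set $\Pi$ of rules is thus a product of finitely many copies of $\mathcal W$. It is compact and convex.

Write $X_i=(x_{i,1},\dots,x_{i,n})=(x_i,U_i)$. In the input-dependent version, write $X_i=x_i$. For $0\le i,j\le n$,

$$h_{ij}=\big((X_a)_{a\le i},\ (x'_b)_{b\le j},\ (g_{ab})_{a\le i,\,b\le j}\big).$$

An *environment* $e$ consists of a distribution $\mu$ on $\mathcal X$, a point $u\in\mathcal W$, and functions specifying

$$g_{ij}=\varphi_{ij}\big((X_a)_{a\le i},(x'_b)_{b\le j}\big)\in\Gamma_{x_i,x'_j}.\tag{B.2}$$

With all inputs drawn independently from $\mu$, define

$$\mathcal L(\pi,e)=\frac1{n^2}\sum_{i,j}\mathbb E\langle g_{ij},w_{ij}-u\rangle.$$

For fixed $e$, the histories do not depend on $\pi$. Hence $\mathcal L(\cdot,e)$ is continuous and affine.

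**Lemma B.3.** *Some rule satisfies $\mathcal L(\pi,e)\le4\mathfrak V_n+4\mathfrak R_n$ for all $e$. In the input-dependent version, some rule satisfies $\mathcal L(\pi,e)\le4\mathfrak V_n$ for all $e$.*

*Proof.* By compactness of $\Pi$ and the finite intersection property, it suffices to handle finitely many environments at a time. For a continuous bi-affine function on a product of compact convex sets, the minimum and maximum can be exchanged [13]. So it suffices to find, for each finitely supported prior on environments, a rule that satisfies the bound on average.

Draw $e$ from such a prior and then draw the inputs. All expectations below refer to this finite probability space.

*Step 1: the rule.* For $I\subset[n]$, $1\le i\le n$ and $0\le j\le n$, let

$$M^I_{ij}=\mathbb E\big[u\mid h_{i-1,j},(x_{i,a})_{a\in I}\big]\in\mathcal W.$$

Choose

$$w_{ij}=\mathbb E_I[M^I_{i,j-1}\mid1\notin I].$$

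This is a function of $h_{i-1,j-1}$ and $U_i$. It defines a rule after arbitrary extension to arguments of probability zero. With $\Delta^I_{ij}=M^I_{i,j-1}-M^I_{ij}$, we have

$$w_{ij}-u=\mathbb E_I[\Delta^I_{ij}\mid1\notin I]+\mathbb E_I[M^I_{ij}-u\mid1\notin I].\tag{B.3}$$

*Step 2: columns.* Fix $j$ and $I$. The $\sigma$-fields

$$\mathcal G_i=\sigma\big(h_{i-1,j},(x_{i,a})_{a\in I}\big),\qquad\mathcal G'_i=\sigma(h_{ij})$$

are nested as in Lemma B.1, and $x'_j$ is $\mathcal G_1$-measurable. The vector $g_{ij}$ lies in $K_{x'_j}$ and is $\mathcal G'_i$-measurable. Thus

$$\frac1n\sum_i\mathbb E\langle g_{ij},M^I_{ij}-u\rangle=\frac1n\sum_i\mathbb E\big\langle g_{ij},\mathbb E[u\mid\mathcal G_i]-\mathbb E[u\mid\mathcal G'_i]\big\rangle\le2\mathfrak V_n.$$

The second term of (B.3) therefore contributes at most $2\mathfrak V_n$ to the average payoff.

*Step 3: rows.* Let

$$E_{ij}=\mathbb E\big\langle g_{ij},\mathbb E_I[\Delta^I_{ij}\mid1\notin I]\big\rangle\le\mathbb E\big\|\mathbb E_I[\Delta^I_{ij}\mid1\notin I]\big\|_{x_{i,1},x'_j}.$$

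By (B.2), $h_{i-1,j}$ is determined by $e$ and by inputs outside $X_i$. The joint law of $(u,h_{i-1,j},X_i)$ is therefore invariant under permutations of the entries of $X_i$. Such a permutation acts on the family $(\Delta^I_{ij})_I$ by permuting the sets $I$. It leaves $x'_j$ unchanged.

We may consequently replace the index $1$ in the last expectation by any $a\in[n]$. Averaging over $a$ and applying Lemma B.2 to each outcome gives

$$E_{ij}\le\frac1n\sum_a\mathbb E_I\big[\mathbb E\|\Delta^I_{ij}\|_{x_{i,a}}\mid a\in I\big]+4\mathfrak R_n.$$

Now fix $i$, $I$ and $a\in I$. The $\sigma$-fields $\mathcal F_j=\sigma(h_{i-1,j},(x_{i,b})_{b\in I})$ increase with $j$, and $x_{i,a}$ is $\mathcal F_0$-measurable. Lemma B.1, with $\mathcal G_j=\mathcal F_{j-1}$ and $\mathcal G'_j=\mathcal F_j$, gives

$$\frac1n\sum_j\mathbb E\|\Delta^I_{ij}\|_{x_{i,a}}\le2\mathfrak V_n.$$

Hence $n^{-2}\sum_{i,j}E_{ij}\le2\mathfrak V_n+4\mathfrak R_n$. Together with Step 2, this proves the first claim.

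*Step 4: the input-dependent version.* Choose

$$w_{ij}=\mathbb E[u\mid h_{i-1,j-1},x_i,x'_j],\qquad M_{ij}=\mathbb E[u\mid h_{i-1,j},x_i].$$

Step 2, with $\mathcal G_i=\sigma(h_{i-1,j},x_i)$, bounds the contribution of $M_{ij}-u$ by $2\mathfrak V_n$.

For $w_{ij}-M_{ij}$, fix $i$ and use $g_{ij}\in K_{x_i}$. Apply Lemma B.1 with anchor $x_i$ and

$$\mathcal G_j=\sigma(h_{i-1,j-1},x_i,x'_j),\qquad\mathcal G'_j=\sigma(h_{i-1,j},x_i).$$

This contribution is also at most $2\mathfrak V_n$. ∎

### B.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Run Algorithm 1 with the rule of Lemma B.3. This rule depends on neither $f$ nor $\rho$.

Generate each label as a function of its input and an independent random seed, and condition on all the seeds. The inputs remain i.i.d. from the input marginal $\mu$ of $\rho$. By induction on $i+j$, each stored vector $g_{ij}$ has the form (B.2). The run therefore coincides with an environment whose comparator is $u=w^*$. Lemma B.3 and an average over the seeds give

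$$\frac1{n^2}\sum_{i,j}\mathbb E\langle g_{ij},w_{ij}-w^*\rangle\le4\mathfrak V_n+4\mathfrak R_n.$$

The same induction shows that $w_{ij}$ is a function of $(z_a)_{a<i}$, $(z'_b)_{b<j}$ and $U_1,\dots,U_i$. It is independent of $(z_i,z'_j)$. By convexity and (B.1),

$$\mathbb EF(w_{ij})-F(w^*)=\mathbb E\big[f(w_{ij};z_i,z'_j)-f(w^*;z_i,z'_j)\big]\le\mathbb E\langle g_{ij},w_{ij}-w^*\rangle+\tau.$$

Averaging over the grid and using convexity of $F$ proves (a).

For (b), the pair $(z_i,z'_j)$ is independent of $h_{i-1,j-1}$. Hence $\mathbb Ef(w_{ij};z_i,z'_j)$ is the expected risk of the function $\pi_{ij}(h_{i-1,j-1},\cdot,\cdot)$. The same argument applies, using the second claim of Lemma B.3. ∎

*Proof of Theorem 3.* Let $p=\lceil\sqrt{2T}\rceil\le2\sqrt T$ and $\mathcal X=[p]$, with a single label. Put

$$\mathcal W=\{w\in\mathbb R^{p\times p}:|w_{ab}|\le(2p)^{-1/2}\text{ for all }a,b\},\qquad\|v\|_{a,b}=\max\{|v_{ab}|,|v_{ba}|\}.$$

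The forms $\|v\|_{H_a}^2=\sum_b(v_{ab}^2+v_{ba}^2)$ show that this geometry is $1$-Hilbertian.

Let $\rho$ be uniform, and let $f(w;a,b)=-\sigma_{ab}w_{ab}$ for independent uniform signs $\sigma_{ab}$. Then $F(w^*)=-(2p)^{-1/2}$.

Each request reveals one sign. Given the transcript and the learner's randomness, the unrevealed signs remain uniform. They contribute zero to the expected risk, whether or not the model depends on the inputs. The expected excess risk is therefore at least

$$\frac{1-T/p^2}{\sqrt{2p}}\ge\frac1{2\sqrt{2p}}\ge\frac{T^{-1/4}}4.$$

Some fixed $\sigma$ satisfies the same bound. ∎

## C Proof of Theorem 4

The empirical metric $H$ need not approximate the metric of a new anchor. The next lemma shows that it still controls the loss on a new pair.

We use the following inequality of Tropp [23, Lemma 3.4]. For independent symmetric random matrices $B_j$,

$$\mathbb E\operatorname{tr}\exp\Big(\sum_jB_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{B_j}\Big).\tag{C.1}$$

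**Lemma C.1.** *In a $1$-Hilbertian geometry, let $H=\frac1m\sum_jH_{x_j}$ for $m$ independent inputs. With probability at least $1-\delta$, all $w,w'\in\mathcal W$ satisfy*

$$|F(w)-F(w')|\le2\|w-w'\|_H+4\sqrt{\frac{\log((1+d)/\delta)}m}.$$

*Proof.* Consider the parallel sum

$$q_{x,x'}(v)=\min_a\big\{\|a\|_{H_x}^2+\|v-a\|_{H_{x'}}^2\big\}.$$

It is a nonnegative quadratic form bounded by both $\|v\|_{H_x}^2$ and $\|v\|_{H_{x'}}^2$. The triangle inequality gives $\|v\|_{x,x'}^2\le2q_{x,x'}(v)$.

Fix $x$. The matrix of $q_{x,x'}$ can be written as $H_x^{1/2}C_{x'}H_x^{1/2}$ with $0\preceq C_{x'}\preceq I_d$. Put $\bar C=\mathbb E_{x'}C_{x'}$. Since $e^{-t}\le1-t/2$ on $[0,1]$, operator monotonicity of the logarithm gives $\log\mathbb Ee^{-C_{x'}}\preceq-\bar C/2$. Applying (C.1), with one deterministic summand, yields

$$\mathbb E\operatorname{tr}\exp\Big(\frac m2\bar C-\sum_jC_{x_j}\Big)\le d.$$

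Let $\xi_x$ be the positive part of the largest eigenvalue of $\bar C/2-\frac1m\sum_jC_{x_j}$. Then $\mathbb Ee^{m\xi_x}\le1+d$. For every $v\in\mathcal W-\mathcal W$,

$$\mathbb E_{x'}q_{x,x'}(v)\le\frac2m\sum_jq_{x,x_j}(v)+2\xi_x\|v\|_{H_x}^2\le2\|v\|_H^2+8\xi_x.$$

Put $\xi=\mathbb E_x\xi_x$. Jensen's and Markov's inequalities give $\xi\le\log((1+d)/\delta)/m$ with probability at least $1-\delta$. Finally, with $v=w-w'$,

$$|F(w)-F(w')|\le\mathbb E_{x,x'}\|v\|_{x,x'}\le\sqrt{4\|v\|_H^2+16\xi}.\qquad∎$$

Let $p_s$ be a minimizer of $F+r_s$ over $\mathcal W$, chosen as a function of the stages before $s$.

**Lemma C.2.** *For $\ell>0$ and each $s$, with probability at least $1-2e^{-\ell}$,*

$$\lambda_s\|w_s-p_s\|_H^2\le\frac{6+7\sqrt\ell}{\sqrt m}.$$

*Proof.* Condition on everything before stage $s$. Write $p=p_s$, $r=r_s$ and

$$\Phi(w)=m^{-2}\sum_{i,j}f(w;z_i,z'_j)+r(w).$$

We bound $\Phi(w_s)-\Phi(p)$ from above and from below.

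*Upper bound.* We follow the analysis of composite mirror descent [9]. Since $H_{x_i}\preceq DQ$, we have $|\langle g_t,v\rangle|\le\sqrt D\|v\|_Q$. Optimality of $v_{t+1}$ then gives

$$\langle g_t,v_t-p\rangle+r(v_{t+1})-r(p)\le\frac{\|v_t-p\|_Q^2-\|v_{t+1}-p\|_Q^2}{2\eta}+\frac{\eta D}2.$$

Sum over $t$, using $r(v_1)=0$, $r\ge0$ and $\|v_1-p\|_Q\le2$. We obtain

$$\frac1{T_0}\sum_t\big[\langle g_t,v_t-p\rangle+r(v_t)-r(p)\big]\le\frac2{\eta T_0}+\frac{\eta D}2=\frac2{\sqrt m}.$$

Given the examples and the earlier steps, the mean of $g_t$ is a subgradient of $\Phi-r$ at $v_t$. Also, $\langle g_t,v_t-p\rangle\in[-2,2]$ and $T_0\ge m$. The Azuma–Hoeffding inequality and convexity give, with probability at least $1-e^{-\ell}$,

$$\Phi(w_s)-\Phi(p)\le\frac{2+3\sqrt\ell}{\sqrt m}.\tag{C.2}$$

*Lower bound.* By optimality of $p$ and the sum rule for subdifferentials, there are $g(z,z')\in\partial f(p;z,z')$ whose mean $\bar g$ satisfies

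$$\langle\bar g+\nabla r(p),w-p\rangle\ge0\qquad\text{for all }w\in\mathcal W.$$

Let $\hat g=m^{-2}\sum_{i,j}g(z_i,z'_j)$ and $\zeta=\max_{w\in\mathcal W}\langle\bar g-\hat g,w-p\rangle$. Convexity of the losses and the quadratic form of $r$ give

$$\Phi(w_s)-\Phi(p)\ge\lambda_s\|w_s-p\|_H^2-\zeta.\tag{C.3}$$

To bound $\zeta$, write

$$\bar g-\hat g=\mathbb E_{z'}\Big[\mathbb E_zg(z,z')-\frac1m\sum_ig(z_i,z')\Big]+\frac1m\sum_i\Big[\mathbb E_{z'}g(z_i,z')-\frac1m\sum_jg(z_i,z'_j)\Big].$$

Given its fixed example, each bracket is the deviation of an average of $m$ i.i.d. vectors in a single set $K_x$. By symmetrization, its expected maximum against $w\in\mathcal W$ is at most $2\mathfrak R_m$. Since $\mathbb E\langle\bar g-\hat g,p\rangle=0$, we get $\mathbb E\zeta\le4/\sqrt m$.

Changing one of the $2m$ examples changes $\zeta$ by at most $4/m$. McDiarmid's inequality gives $\zeta\le(4+4\sqrt\ell)/\sqrt m$ with probability at least $1-e^{-\ell}$. Combine this with (C.2) and (C.3). ∎

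*Proof of Theorem 4.* The counts of examples and subgradients follow from the definition of the algorithm.

Put $\ell=\log((2k+1)/\delta)$ and $\beta=6+7\sqrt\ell$. Apply Lemma C.1 with failure probability $e^{-\ell}$, and Lemma C.2 at every stage. With probability at least $1-\delta$, all their conclusions hold.

On this event, optimality of $p_1$ gives $F(p_1)\le F(w^*)+4\lambda_1=F(w^*)+8/\sqrt m$. For $s\ge2$, optimality of $p_s$ gives

$$F(p_s)\le F(p_{s-1})+\lambda_s\|p_{s-1}-w_{s-1}\|_H^2\le F(p_{s-1})+\frac{2\beta}{\sqrt m}.$$

At the last stage, $\|w_k-p_k\|_H^2\le\beta2^{-k}\le\beta/m$. Lemma C.1 now yields

$$F(w_k)-F(w^*)\le\frac{8+2\beta(k-1)+2\sqrt\beta+4\sqrt{\log(1+d)+\ell}}{\sqrt m}.\qquad∎$$

## D Proof of Theorem 6

*Part (a).* Let $\mathcal X=\{e_1,\dots,e_p\}\cup\{\pm p^{-1/2}\}^p$ and $\mathcal Y=[p]\times\{\pm1\}^p$. Define the admissible loss

$$f\big(w;(x,(a,s)),(x',(a',s'))\big)=-s_{a'}\,x^\top wx'.$$

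For a sign matrix $\sigma$ with rows $\sigma_a$, let $\rho_\sigma$ be uniform on the $p$ examples $(e_a,(a,\sigma_a))$. Then

$$F(w)=-\frac{\langle\sigma,w\rangle}{p^2},\qquad F(w^*)=-\frac1{p^2}\sum_l\nu_l,$$

where the $\nu_l$ are the singular values of $\sigma$.

Draw $\sigma$ uniformly. We have $\sum_l\nu_l^2=p^2$ and $\mathbb E\sum_l\nu_l^4=\mathbb E\|\sigma\sigma^\top\|_F^2\le2p^3$. Hölder's inequality gives

$$p^2\le\Big(\mathbb E\sum_l\nu_l\Big)^{2/3}(2p^3)^{1/3},\qquad\text{so}\qquad\mathbb E\sum_l\nu_l\ge\frac{p^{3/2}}{\sqrt2}.$$

Let $A$ be $\gamma$-uniformly stable. Since the loss is linear, we may replace $A$ by its mean output. Test stability at $x=e_a$ and at every $x'\in\{\pm p^{-1/2}\}^p$. This shows that replacing one example changes each row of $A(S)$ by at most $\gamma\sqrt p$ in $\ell_1$ norm.

Let $N_a$ be the number of examples with input $e_a$. Replace $\sigma_a$ by the all-ones vector in each of them. The resulting dataset is independent of $\sigma_a$ and differs from $S$ in at most $N_a$ places. Hence

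$$\mathbb E\langle\sigma_a,A(S)_a\rangle\le\gamma\sqrt p\,\mathbb EN_a.$$

Summing over $a$ gives $\mathbb E\langle\sigma,A(S)\rangle\le\gamma n\sqrt p$. Since $\gamma\le\frac12n^{-1/3}$ and $n^{2/3}\le p\le2n^{2/3}$, the excess risk averaged over $\sigma$ is at least

$$\frac1{\sqrt p}\Big(\frac1{\sqrt2}-\frac{\gamma n}p\Big)\ge\frac{n^{-1/3}}{\sqrt2}\Big(\frac1{\sqrt2}-\frac12\Big)\ge\frac{n^{-1/3}}7.$$

*Part (b).* Split the sample into $b=\lfloor n^{1/3}\rfloor$ disjoint blocks of size $\lfloor n/b\rfloor$, discarding any remainder. Apply (4.1) with $\alpha=0$ to each block, and average the outputs.

One example affects at most one block, so this algorithm is $(2R/b)$-uniformly stable. By Theorem 1(a) and convexity, its expected excess risk is at most $4R/\sqrt{\lfloor n/b\rfloor}$. Both quantities are $O(Rn^{-1/3})$. ∎
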